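# EQUIVALENT SAMPLE SIZES FOR SQUARED ERROR IN EMISSION TOMOGRAPHY AND OTHER POISSON INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

> Johnstone and Silverman measured the cost of indirect observation in positron emission tomography by an equivalent sample size, which they evaluated for linear estimators under a surrogate error criterion. We determine exactly when one experiment can stand in for another under squared error, for all estimators at once. Each experiment is Poisson or Gaussian, with mean linear in an image that ranges over a convex set. The first has at least the Fisher information of the second throughout the set if and only if every square-integrable statistic of the second can be replaced by a statistic of the first with the same mean and no greater variance at every image. Neither smoothness nor large samples are required. In particular, for any class of intensities lying between positive constants $\alpha$ and $\beta$, convex or not, the minimax squared error from Poisson data at dose $n$ lies between the white noise risks at variances $\alpha/n$ and $\beta/n$. Nonnegative losses that are convex and additive over pixels transfer within a factor of 2. As an application, we find the limiting value of time-of-flight information, in the plane and with Gaussian timing errors, for features confined to a shrinking region of a known positive background.

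*Key words and phrases.* Comparison of experiments, equivalent sample size, Fisher information, less noisy channel, minimax, Poisson process, Radon transform, time of flight, white noise.

**1. Introduction.** In positron emission tomography (PET), the distribution of a radioactive tracer is estimated from a random collection of lines, each known to pass through the site of an emission. Scanners differ both in how many emissions they record and in how much they reveal about each one. To choose between them one needs a rate of exchange: how many counts from one instrument do the work of $n$ counts from another?

Johnstone and Silverman (1990) made this question precise through the *equivalent sample size*. For certain ellipsoids of images they found its order of magnitude. To get numerical values they restricted attention to linear estimators and used a surrogate risk, in which variances are calculated as if the image were uniform. Their Proposition 2.1 shows that, for a linear estimator, the ratio of true to surrogate risk lies between the infimum and the supremum of the image. They also asked for an evaluation of scanners that measure time of flight at the price of recording fewer counts.

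We show that comparisons of this kind need neither linear estimators nor special classes of images. Suppose that one experiment has at least the Fisher information of another, at every image in a convex set. Then any estimator for the second experiment, however nonlinear, has a counterpart for the first with the same bias and no greater variance, simultaneously at all those images. The converse also holds. The rate of exchange valid for all squared error problems is therefore a ratio of Fisher informations, and it is the same at every sample size.

One of the experiments may be Gaussian. The surrogate risk is a white noise risk, and so we obtain a finite sample comparison between counts and white noise. It holds for arbitrarily rough intensities, for which the counts cannot even approximately be simulated from the white noise.

Section 2 sets out the model and Section 3 states the principal results. The comparison theorem is proved in Section 4. Section 5 treats counts and white noise, and gives a formula that converts a Gaussian estimator into a Poisson one. In Section 6 we evaluate time-of-flight information for small features. Section 7 deals with convex losses and tests, and Section 8 records some limitations.

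Our method comes from information theory. Körner and Marton (1977) introduced the "less noisy" ordering of channels, and Makur and Polyanskiy (2018) characterized it by $\chi^2$ divergences. The ordering is preserved under products [Sutter and Renes (2014), Polyanskiy and Wu (2017)], and Proposition 4.2 below is a continuous version of that fact. The ordering has been applied to Poisson broadcast channels by Kim, Nachman and El Gamal (2016) and to reconstruction on graphs by Polyanskiy and Wu (2020). Kunisky (2021) compares norms of likelihood ratios across exponential families in a related spirit. For two Gaussian experiments our comparison theorem is classical [Hansen and Torgersen (1974)]. What we believe to be new is the comparison of entire risk functions when counts are involved, its extension to convex losses, and the consequences for nonparametric estimation.

The established route from counts to white noise is asymptotic equivalence; see Nussbaum (1996), Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018). It covers all bounded losses, but it is asymptotic and needs smoothness: on an interval it fails for Hölder exponent $\frac12$ [Brown and Zhang (1998)]. Nonlinear methods for tomography have largely been analysed in white noise [Donoho (1995), Candès and Donoho (2002), Kerkyacharian, Le Pennec and Picard (2012)], with separate arguments for Poisson data [Cavalier and Koo (2002), Antoniadis and Bigot (2006)]. Spitzer, Baldassari, Debarnot and Dokmanić (2026) study particular estimators built from Gaussian surrogates. The gain from time of flight has been calculated for linear reconstruction by Tomitani (1981), and through signal-to-noise ratios by Nuyts, Defrise, Gundacker, Roncali and Lecoq (2023).

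**2. The experiments and some preliminary results.**

2.1. *The idealized scanner.* Let $\mu$ be the uniform probability measure on the unit disc $B$, and let $\lambda$ be the distribution of the chord produced by a uniform emission. If emissions have density $f$ with respect to $\mu$, then chords have density $Pf$ with respect to $\lambda$, where $Pf$ is the mean of $f$ along the chord. There are orthonormal systems with $P\varphi_\nu=b_\nu\psi_\nu$. The $\varphi_\nu$ form a polynomial basis of $L^2(\mu)$, and $b_\nu=(j+1)^{-1/2}$ when $\varphi_\nu$ has degree $j$. These facts are in Section 2 of Johnstone and Silverman (1990).

Write $f=\sum f_\nu\varphi_\nu$. The surrogate risk of a linear estimator is the risk of the same linear rule in the model

$$y_\nu=b_\nu f_\nu+n^{-1/2}z_\nu, \tag{2.1}$$

where the $z_\nu$ are independent $N(0,1)$ variables and the constant term of $f$ is known. Model (2.1) thus gives a meaning to the surrogate risk of a nonlinear estimator.

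2.2. *Linear experiments.* From now on, $\mathcal F$ is a subset of a real vector space, whose elements we call images. A *linear experiment* is given by a linear map $P$ on the span of $\mathcal F$ and a real number $n>0$, the *dose*. It is of one of two kinds.

In a *counting experiment*, $P$ takes values in $L^1(\lambda)$, for a $\sigma$-finite measure $\lambda$ on a standard Borel space, and $Pf\ge0$ on $\mathcal F$. We observe a Poisson process with intensity $nPf\,d\lambda$.

In a *Gaussian experiment*, $P$ takes values in a separable Hilbert space. We observe the coordinates of $Pf$ in an orthonormal basis, with independent $N(0,n^{-1})$ errors.

The Fisher information per unit dose, at $f$ and in the direction $h$, is

$$I^P_f(h)=\int\frac{(Ph)^2}{Pf}\,d\lambda\qquad\text{or}\qquad I^P_f(h)=\|Ph\|^2, \tag{2.2}$$

respectively. Here $0/0=0$ and $c/0=\infty$ for $c>0$. In both cases the distributions of the data form a dominated family. In both cases, too, independent runs at doses $n_1$ and $n_2$ reduce by sufficiency to one run at dose $n_1+n_2$.

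2.3. *Risks.* A *statistic* takes values in a separable real Hilbert space $H$, and $\operatorname{var}_fS=E_f\|S-E_fS\|^2$. A *target* is any map $T:\mathcal F\to H$. It may be the image itself, a derivative, or a nonlinear quantity such as the position of an edge. The minimax risk is

$$r(P,n)=r(P,n;\mathcal F,T)=\inf_S\sup_{f\in\mathcal F}E_f\|S-T(f)\|^2. \tag{2.3}$$

We say that $(P,n)$ *dominates* $(Q,m)$ on $\mathcal F$ if, for every statistic $S$ of $(Q,m)$, there is a statistic $\tilde S$ of $(P,n)$ such that

$$E_f\tilde S=E_fS\quad\text{and}\quad\operatorname{var}_f\tilde S\le\operatorname{var}_fS \tag{2.4}$$

at every $f\in\mathcal F$ for which $E_f\|S\|^2<\infty$. The statistic $\tilde S$ may not depend on $f$.

The next two propositions are proved in the Appendix. The first is a form of the minimax theorem. To state it, let $\{\Pr_f\}$ be a dominated family of distributions on a space $\Omega$. For each $f$, let $\mathcal L_f$ be a set of measurable functions $\ell:\Omega\times H\to[0,\infty)$ that are convex and continuous in the second argument. Assume that one member of $\mathcal L_f$, denoted $\ell_f$, has the form $\Phi_f(\|s\|)$ with $\Phi_f(u)/u\to\infty$ as $u\to\infty$. Call a finite list of pairs $(f_i,\ell_i)$, with $\ell_i\in\mathcal L_{f_i}$, *full* if it contains $(f,\ell_f)$ for every $f$ that occurs in it.

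PROPOSITION 2.1. *Let $c(f,\ell)$ be finite numbers. Suppose that, for every full list and all weights $w_i>0$,*

$$\inf_S\sum w_iE_{f_i}\ell_i(S)\le\sum w_ic(f_i,\ell_i). \tag{2.5}$$

*Then a single statistic $S$ satisfies $E_f\ell(S)\le c(f,\ell)$ for all $f$ and all $\ell\in\mathcal L_f$.*

The second proposition concerns changes of dose and samples of fixed size.

PROPOSITION 2.2. (a) *If $P$ is Gaussian, $\mathcal F$ is star-shaped and $T$ is affine, then $c^{-1}r(P,n)\le r(P,cn)\le r(P,n)$ for $c\ge1$.*

(b) *Let $P$ be a counting experiment in which every $Pf$ is a probability density, and let $T(\mathcal F)$ have finite diameter $\Delta$. Write $r_{\rm fix}(n)$ for the minimax risk from exactly $n$ independent observations. If $N$ is Poisson with mean $n'$, then*

$$r_{\rm fix}(n)\Pr(N\le n)\le r(P,n')\le r_{\rm fix}(n)+\Delta^2\Pr(N<n). \tag{2.6}$$

**3. Principal results.**

3.1. *Comparison of two experiments.* In the following theorem, each of $P$ and $Q$ may be of either kind, and their sample spaces need not be related.

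THEOREM 3.1. *Let $P$ and $Q$ be linear experiments on a convex set $\mathcal F$, and fix doses $n,m>0$. The following are equivalent.*

(a) *For all $f$ and $f'$ in $\mathcal F$,*

$$nI^P_f(f'-f)\ge mI^Q_f(f'-f). \tag{3.1}$$

(b) *$(P,n)$ dominates $(Q,m)$ on $\mathcal F$.*

(c) *$r(P,n;\mathcal F',T)\le r(Q,m;\mathcal F',T)$ for every nonempty subset $\mathcal F'$ of $\mathcal F$ and every target $T$.*

Define

$$\kappa(P,Q)=\sup\{\kappa\ge0: I^P_f(f'-f)\ge\kappa I^Q_f(f'-f)\text{ for all }f,f'\in\mathcal F\}. \tag{3.2}$$

By the theorem, dose $n$ of $P$ can replace dose $m$ of $Q$ in every squared error problem precisely when $m\le\kappa(P,Q)n$. To obtain (b) and (c) for a nonconvex class, it is enough to check (3.1) on its convex hull.

3.2. *The surrogate risk for arbitrary estimators.* Let $P$ be a counting experiment and $g$ a positive integrable function. Let $W_g$ be the Gaussian experiment given by the map $f\mapsto g^{-1/2}Pf$ into $L^2(\lambda)$. At dose $n$ it amounts to observing $Pf$ in white noise of local variance $g/n$. For the idealized scanner, $W_1$ is the model (2.1).

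THEOREM 3.2. *Let $\mathcal F$ be any class on which $Pf\le\beta g$, and let $n>0$. Then $(P,n)$ dominates $(W_g,n/\beta)$. If also $Pf\ge\alpha g$ on $\mathcal F$, with $\alpha>0$, then $(W_g,n/\alpha)$ dominates $(P,n)$, and for every target*

$$r(W_g,n/\alpha)\le r(P,n)\le r(W_g,n/\beta). \tag{3.3}$$

*If, further, $\mathcal F$ is star-shaped, $T$ is affine and $\alpha\le1\le\beta$, then*

$$\alpha\,r(W_g,n)\le r(P,n)\le\beta\,r(W_g,n). \tag{3.4}$$

*When $P\mathcal F$ consists of all intensities between $\alpha g$ and $\beta g$, with $0<\alpha<\beta$, neither dose in the two statements of domination can be improved.*

Inequality (3.4) is the counterpart, for minimax risks over all estimators, of Proposition 2.1 of Johnstone and Silverman. As an example, let $\mathcal F$ be a compact ellipsoid with axes $\varphi_\nu$, centred at the uniform density, whose members lie between $\alpha$ and $\beta$. Let $r_L^*(n)$ be the surrogate linear minimax risk for estimating $f$. In (2.1), the linear minimax risk over such a set is at most 1.25 times the minimax risk, by the hardest rectangle argument of Donoho, Liu and MacGibbon (1990). Hence, at every dose,

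$$0.8\,\alpha\,r_L^*(n)\le r(P,n)\le\beta\,r_L^*(n).$$

Because domination concerns whole risk functions, oracle inequalities for squared error also transfer, with their constants. Take any $d\ge2$ orthonormal functions in $L^2(\lambda)$, with $\lambda$ finite, and let $\theta_j$ be the coefficients of $Pf$. The soft thresholding bound of Donoho and Johnstone (1994) gives an estimator based on the counts for which

$$\sum_{j=1}^dE_f(\tilde\theta_j-\theta_j)^2\le(2\log d+1)\Big\{\frac\beta n+\sum_{j=1}^d\min\Big(\theta_j^2,\frac\beta n\Big)\Big\}$$

whenever $Pf\le\beta$. The orthonormal functions need not be bounded, and $d$ may be arbitrarily large relative to $n$.

The gap between $\alpha$ and $\beta$ can be made arbitrarily small by localization. For $0<\varepsilon<1$, put

$$\mathcal F(g,\varepsilon)=\{f\in\mathcal F:|Pf-g|\le\varepsilon g\},\qquad r^*_\varepsilon(n)=\sup_{g\in P\mathcal F}r(W_g,n;\mathcal F(g,\varepsilon),T).$$

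THEOREM 3.3. *Let $P$ be a counting experiment with $\lambda$ finite. Suppose that $P\mathcal F$ is totally bounded in $L^\infty(\lambda)$ and bounded away from zero, and that $T$ is bounded. For each $\varepsilon\in(0,1)$ there are $C,c>0$ such that, for all $n$,*

$$r^*_\varepsilon\Big(\frac n{1-\varepsilon}\Big)\le r(P,n)\le r^*_\varepsilon\Big(\frac{1-\varepsilon}{1+\varepsilon}\,n\Big)+Ce^{-cn}. \tag{3.5}$$

*If $\mathcal F$ is convex and $T$ is affine and nonconstant, then all limit points of $r(P,n)/r^*_\varepsilon(n)$ as $n\to\infty$ lie between $1-\varepsilon$ and $(1+\varepsilon)/(1-\varepsilon)$. The same then holds with $r_{\rm fix}(n)$ in place of $r(P,n)$, if every $Pf$ is a probability density.*

In tomography, the conditions on $P\mathcal F$ hold for any equicontinuous class of images that is bounded above and away from zero. For convex classes of this kind, local white noise problems determine the leading constant of the minimax integrated square error, whatever the modulus of continuity.

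**4. Proof of the comparison theorem.** We first show that a very small dose reduces a Bayes risk by an amount proportional to a Fisher information. We then exchange one experiment for the other, a small dose at a time.

4.1. *Bayes risks.* Fix images $f_1,\dots,f_k$ in $\mathcal F$, not necessarily distinct, and real numbers $t_1,\dots,t_k$. Let an index $i$ be drawn from a probability vector $w$, and let the data be generated from $f_i$. Write $\mathcal B(P,n;w)$ for the Bayes risk of estimating $t_i$ under squared error. Set

$$u_i=t_i-\sum_jw_jt_j,\qquad v(w)=\sum w_iu_i^2,\qquad\bar f=\sum w_if_i,\qquad h=\sum w_iu_if_i.$$

LEMMA 4.1. *As $\delta\to0$, uniformly in $w$,*

$$\mathcal B(P,\delta;w)=v(w)-\delta I^P_{\bar f}(h)+O(\delta^{3/2}). \tag{4.1}$$

PROOF. Let $p_i$ be the density of the data under $f_i$. The reduction in risk is the variance of the posterior mean, so

$$v(w)-\mathcal B(P,\delta;w)=\int\frac{(\sum w_iu_ip_i)^2}{\sum w_ip_i}. \tag{4.2}$$

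We use the facts that $\sum w_iu_i=0$ and that the $u_i$ are bounded uniformly in $w$.

In a counting experiment, put $a_i=\int Pf_i\,d\lambda$. The empty configuration contributes

$$\Big(\sum w_iu_ie^{-\delta a_i}\Big)^2\Big/\sum w_ie^{-\delta a_i}=O(\delta^2)$$

to (4.2). Configurations of two or more points have probability $O(\delta^2)$, and so contribute $O(\delta^2)$. Those of one point contribute

$$\delta\int\frac{(\sum w_iu_ie^{-\delta a_i}Pf_i)^2}{\sum w_ie^{-\delta a_i}Pf_i}\,d\lambda.$$

The sum in the numerator is $Ph+O(\delta)P\bar f$, and the denominator is $\{1+O(\delta)\}P\bar f$. Since $|Ph|\le\max|u_i|\,P\bar f$, this contribution is $\delta I^P_{\bar f}(h)+O(\delta^2)$.

In a Gaussian experiment, take densities with respect to pure noise. Then

$$p_i=\exp\{\delta^{1/2}Z(Pf_i)-\tfrac12\delta\|Pf_i\|^2\},$$

where $Z(a)$ is linear in $a$ and has the $N(0,\|a\|^2)$ distribution. Therefore $\sum w_iu_ip_i=\delta^{1/2}Z(Ph)+O(\delta)$ in $L^4$. Also

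$$\Big|\Big(\sum w_ip_i\Big)^{-1}-1\Big|\le\max_i|p_i^{-1}-1|,$$

which is $O(\delta^{1/2})$ in $L^2$. By the Cauchy–Schwarz inequality, (4.2) equals $\delta\|Ph\|^2+O(\delta^{3/2})$. □

PROPOSITION 4.2. *If $\mathcal F$ is convex and* (3.1) *holds, then $\mathcal B(P,n;w)\le\mathcal B(Q,m;w)$ for every $w$.*

PROOF. For any $w$ and small $\eta>0$, both $\bar f$ and $\bar f+\eta h=\sum w_i(1+\eta u_i)f_i$ belong to $\mathcal F$. Since information is quadratic in the direction, (3.1) gives $nI^P_{\bar f}(h)\ge mI^Q_{\bar f}(h)$. By Lemma 4.1 there is a constant $C$ such that, for large integers $N$ and all $w$,

$$\mathcal B(P,n/N;w)-\mathcal B(Q,m/N;w)\le CN^{-3/2}. \tag{4.3}$$

Now fix the prior. Let $\mathcal B_j$ be the Bayes risk from $j$ runs of $P$ at dose $n/N$ together with $N-j$ runs of $Q$ at dose $m/N$, all independent given the index. The experiments defining $\mathcal B_j$ and $\mathcal B_{j+1}$ have $N-1$ runs in common. Let $w'$ be the posterior distribution of the index given those runs. Conditioning on them and using (4.3),

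$$\mathcal B_{j+1}-\mathcal B_j=E\{\mathcal B(P,n/N;w')-\mathcal B(Q,m/N;w')\}\le CN^{-3/2}.$$

By sufficiency, $\mathcal B_0=\mathcal B(Q,m;w)$ and $\mathcal B_N=\mathcal B(P,n;w)$. Sum over $j$ and let $N\to\infty$. □

4.2. *Completion of the proof of Theorem* 3.1. Assume (a), and let $S$ be a statistic of $(Q,m)$. Restrict attention to the images at which $E_f\|S\|^2<\infty$. We apply Proposition 2.1 to the experiment $(P,n)$, with losses $\ell(s)=\|s-t\|^2$ for all $t\in H$, and with $c(f,\ell)=E_f\|S-t\|^2$. The choice $t=0$ supplies $\ell_f$.

A finite list now consists of pairs $(f_i,t_i)$. After normalizing the weights, the left side of (2.5) is the Bayes risk for estimating $t_i$ from $(P,n)$. This is a sum of scalar Bayes risks, one for each member of an orthonormal basis of the span of the $t_i$. By Proposition 4.2 it is at most the Bayes risk from $(Q,m)$, and hence at most the right side of (2.5).

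We obtain a statistic $\tilde S$ with $E_f\|\tilde S-t\|^2\le E_f\|S-t\|^2$ for all $f$ and $t$. Equivalently,

$$E_f\|\tilde S\|^2-E_f\|S\|^2\le2\langle t,E_f\tilde S-E_fS\rangle.$$

Since $t$ is arbitrary, the means agree, and (2.4) follows. Thus (a) implies (b). Decomposing risk into variance and squared bias shows that (b) implies (c).

Assume (c). Take distinct $f,f'\in\mathcal F$, and put $h=f'-f$ and $f_s=f+sh$, with $0<s<1$. In a counting experiment $|Ph|\le Pf_s/\min(s,1-s)$, and likewise for $Q$. Hence $J_P=nI^P_{f_s}(h)$ and $J_Q=mI^Q_{f_s}(h)$ are finite. For small $\tau>0$, consider the two images $f_\pm=f_s\pm\tau h$, with target values $\pm1$.

Let $U$ be the score of $(Q,m)$ at $f_s$ in the direction $h$. For counts at points $Y_j$, this is $\sum_j(Qh/Qf_s)(Y_j)-m\int Qh$. In either kind of experiment, $U$ has mean $\pm\tau J_Q$ and variance $J_Q+O(\tau)$ under $f_\pm$. The estimator $\tau U$ therefore has maximum risk $1-\tau^2J_Q+O(\tau^3)$.

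Let $p_\pm$ be the densities of the data in $(P,n)$, and put $A=\int(p_+p_-)^{1/2}$. With equal prior weights the Bayes risk is

$$1-\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\ge1-\int\big(p_+^{1/2}-p_-^{1/2}\big)^2=1-2(1-A)\ge1+2\log A.$$

In a Gaussian experiment $-2\log A=\tau^2J_P$. In a counting experiment,

$$-2\log A=n\int\{(Pf_+)^{1/2}-(Pf_-)^{1/2}\}^2d\lambda=\tau^2J_P+O(\tau^4).$$

Comparing the two risks as $\tau\to0$, we see that (c) forces $J_P\ge J_Q$.

Finally let $s\to0$. We have $I^P_{f_s}(h)\le I^P_f(h)/(1-s)$, while $\liminf I^Q_{f_s}(h)\ge I^Q_f(h)$ by Fatou's lemma. This proves (a). □

**5. Counts and white noise.**

5.1. *Proofs of Theorems* 3.2 *and* 3.3.

PROOF OF THEOREM 3.2. The bounds on $Pf$ persist on the convex hull of $\mathcal F$. There, the upper and the lower bound give respectively

$$I^P_f(h)\ge\beta^{-1}\int\frac{(Ph)^2}g\,d\lambda\qquad\text{and}\qquad I^P_f(h)\le\alpha^{-1}\int\frac{(Ph)^2}g\,d\lambda. \tag{5.1}$$

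The integral is the information in $W_g$. Theorem 3.1 now gives both statements of domination and (3.3), and Proposition 2.2(a) gives (3.4). Equality holds in (5.1) when $Pf=\beta g$ and when $Pf=\alpha g$, respectively. The last assertion therefore follows from the necessity of (3.1). □

PROOF OF THEOREM 3.3. For the lower bound in (3.5), apply (3.3) to each $\mathcal F(g,\varepsilon)$ with $\alpha=1-\varepsilon$.

For the upper bound, let $a>0$ be a lower bound for the intensities and put $\eta=a\varepsilon/9$. Choose a finite $\eta$-net $g_1,\dots,g_K$ in $P\mathcal F$ for the uniform norm. Choose a finite partition on each cell of which every $g_j$ varies by at most $\eta$, and discard null cells. Every $Pf$ is then within $3\eta$ of its cell averages.

Split the counts at random into independent runs at doses $\varepsilon n$ and $(1-\varepsilon)n$. Form the histogram estimate of $Pf$ from the first run. By the Chernoff bound it is within $4\eta$ of $Pf$, except with probability at most $Ce^{-cn}$, uniformly in $f$. In that case the net element $g_j$ nearest to the histogram is within $5\eta$ of it, and so within $9\eta$ of $Pf$. Thus $f\in\mathcal F(g_j,\varepsilon)$.

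Apply to the second run an estimator that is nearly minimax over the selected class $\mathcal F(g_j,\varepsilon)$. Project it onto the closed convex hull of $T(\mathcal F)$, which bounds the loss and does not increase it. Theorem 3.2, with $\beta=1+\varepsilon$, gives the upper bound in (3.5).

If $\mathcal F$ is convex, so is each $\mathcal F(g,\varepsilon)$. For affine $T$, the function $r^*_\varepsilon$ then satisfies the inequalities of Proposition 2.2(a). If $T$ is nonconstant, some $\mathcal F(g,\varepsilon)$ contains a segment on which $T$ is nonconstant. Hence $r^*_\varepsilon(n)\ge r^*_\varepsilon(1)/n>0$ for $n\ge1$, and the exponential term in (3.5) is negligible. This proves the assertion about limit points. For fixed sample sizes, use (2.6) with $n'=n\pm n^{2/3}$; the relevant Poisson tail probabilities are $o(n^{-1})$. □

5.2. *An explicit conversion.* The proof of Theorem 3.1 does not exhibit $\tilde S$. In passing from white noise to counts it can be written down, using the familiar correspondence between Hermite and Charlier expansions.

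Let $\lambda$ be finite, and let $\psi=(\psi_1,\dots,\psi_d)$ be any orthonormal functions in $L^2(\lambda)$. For an intensity $q$, put $\theta=\int\psi q\,d\lambda$. Let $y$ have the $N(\theta,\sigma^2I)$ distribution with $\sigma^2=\beta/n$, and let $Y_j$ be the points of a Poisson process of intensity $nq$.

PROPOSITION 5.1. *Let $S(y)$ be a real statistic of at most polynomial growth. With $Z$ and $Z'$ independent standard normal vectors in $\mathbf R^d$, define*

$$\tilde S=E_{Z,Z'}\Big[S(\sigma Z)\prod_j\Big\{1+\frac{\psi(Y_j)\cdot(Z+iZ')}{n\sigma}\Big\}\Big]. \tag{5.2}$$

*Then $\tilde S$ is real, and for every $q$ with $0\le q\le\beta$ it has the same mean as $S(y)$ and no greater variance.*

PROOF. Replacing $Z'$ by $-Z'$ shows that $\tilde S$ is real. For a Poisson process, $E\prod\{1+u(Y_j)\}=\exp(n\int uq\,d\lambda)$. Given $Z$ and $Z'$, the product in (5.2) therefore has mean $\exp\{\theta\cdot(Z+iZ')/\sigma\}$. Its mean modulus is at most $\exp\{C(|Z|+|Z'|)\}$, so Fubini's theorem applies. Averaging over $Z'$,

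$$E\tilde S=E\big[S(\sigma Z)\exp\{\theta\cdot Z/\sigma-|\theta|^2/(2\sigma^2)\}\big]=ES(y).$$

Theorem 3.2, applied to the class of all $q$ with $0\le q\le\beta$, supplies a statistic with this mean and the required variance. Let $D$ be its difference from $\tilde S$, and let $D_k$ be the symmetric function giving $D$ on configurations of $k$ points. For all $q$ in the class,

$$\sum_k\frac{n^k}{k!}\int D_k\,q^{\otimes k}\,d\lambda^k=0,$$

with absolute convergence. Take $q=\sum_{j\le k}c_j1_{A_j}$ with small $c_j\ge0$, and extract the coefficient of $c_1\cdots c_k$. This shows that $D_k$ integrates to zero over every product set $A_1\times\dots\times A_k$. Hence $D=0$ almost surely. □

For $S(y)=y_1$, formula (5.2) gives the empirical coefficient $n^{-1}\sum\psi_1(Y_j)$. Linear rules are thus converted into the usual orthogonal series estimators.

5.3. *Domination is not simulation.* The following example, in the spirit of Brown and Zhang (1998), shows that Theorem 3.2 cannot be explained by a randomization. Divide $[0,1]$ into $k$ equal cells. Let the intensity be $\frac12$ or $\frac32$ on each, according to independent tosses of a fair coin. The task is to name $n$ cells, at least 60% of which have the higher intensity.

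Take counts at dose $2n$ and let $k\to\infty$. In the limit the points fall in distinct cells, each of which is high with probability $\frac34$, independently. Naming occupied cells therefore succeeds with probability near 1 if $n$ is large.

Take white noise at any fixed dose. The cells remain independent given the data, and as $k\to\infty$ their posterior probabilities of being high converge to $\frac12$, uniformly in probability. The best chance of success tends to the probability that a binomial $(n,\frac12)$ variable is at least $0.6n$. This is near 0 if $n$ is large.

**6. Time of flight.**

6.1. *The two scanners.* Here images are intensities with respect to Lebesgue measure. Let $f_0$ be a known background, continuous and strictly positive on the closed disc $B$ and zero outside it. Move the origin to a given interior point of $B$.

For $0\le\varphi<\pi$, put $\omega=(\cos\varphi,\sin\varphi)$ and $\omega^\perp=(-\sin\varphi,\cos\varphi)$. An emission at $s\omega+t\omega^\perp$, with photons travelling along $\pm\omega^\perp$, is recorded by a conventional scanner as $(s,\varphi)$. A time-of-flight scanner also records $t$, with an independent error having the $N(0,\sigma^2)$ density $k$. The two counting experiments are

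$$Rf(s,\varphi)=\int f(s\omega+t\omega^\perp)\,dt,\qquad R_kf(s,\varphi,u)=\int k(u-t)f(s\omega+t\omega^\perp)\,dt,$$

with dominating measures $\pi^{-1}ds\,d\varphi$ and $\pi^{-1}ds\,d\varphi\,du$.

Fix $M>0$. Let $\mathcal F_\rho$ be the convex set of nonnegative images that satisfy $|f-f_0|\le M$ and agree with $f_0$ outside the disc of radius $\rho$ about the origin. Inside that disc the image may have any shape, and its contrast need not be small. Define

$$G(\varphi)=Rf_0(0,\varphi)\int\frac{k(u)^2}{R_kf_0(0,\varphi,u)}\,du. \tag{6.1}$$

THEOREM 6.1. *The function $G$ is finite and continuous. For the class $\mathcal F_\rho$, as $\rho\to0$,*

$$\kappa(R_k,R)\to\min_\varphi G(\varphi)\qquad\text{and}\qquad1/\kappa(R,R_k)\to\max_\varphi G(\varphi).$$

PROOF. Let $f\in\mathcal F_\rho$, and let $h$ be a nonzero difference of two members of $\mathcal F_\rho$. Only lines with $|s|\le\rho$ contribute to the information in the direction $h$.

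We first treat the denominators in (2.2). There is a fixed $\eta>0$ such that, for small $\rho$, the image $f$ is at least $\min_Bf_0$ on the part of each such line where $\eta/2<|t|<\eta$. Also $k(u-t)+k(u+t)\ge2k(u)\exp\{-t^2/(2\sigma^2)\}$. Hence

$$R_kf(s,\varphi,u)\ge c\,k(u) \tag{6.2}$$

for a constant $c>0$. By dominated convergence, $G$ is finite and continuous; it has period $\pi$.

As $\rho\to0$, we have $Rf(s,\varphi)\to Rf_0(0,\varphi)$ and $R_kf(s,\varphi,u)\to R_kf_0(0,\varphi,u)$. The convergence is uniform in $f$, in $\varphi$, in $|s|\le\rho$ and in bounded $u$. Using (6.2) to control large $|u|$, we obtain, uniformly,

$$\int\frac{k(u)^2}{R_kf(s,\varphi,u)}\,du\to\frac{G(\varphi)}{Rf_0(0,\varphi)}. \tag{6.3}$$

Next we treat the numerators. Write $\|\cdot\|$ for the norm of $L^2(ds\,d\varphi)$. For bounded $h$ supported in a fixed disc, $\|Rh\|$ is bounded above and below by constant multiples of the Sobolev norm of $h$ of order $-\frac12$ [Natterer (1986), Theorem II.5.1]. Multiplication by a smooth function of compact support is bounded in that norm. After rescaling, it follows that

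$$\|R(x_lh)\|\le C_0\rho\|Rh\|,\qquad l=1,2,$$

for all bounded $h$ supported in the disc of radius $\rho$, with $C_0$ an absolute constant.

Put $M_j(s,\varphi)=\int t^jh(s\omega+t\omega^\perp)\,dt$. Expanding $t^j=(x\cdot\omega^\perp)^j$ into $2^j$ monomials gives $\|M_j\|\le(2C_0\rho)^j\|Rh\|$. The generating function of the Hermite polynomials $H_j$ gives

$$R_kh=k(u)Rh+e,\qquad e=k(u)\sum_{j\ge1}\frac{H_j(u/\sigma)}{j!\,\sigma^j}M_j.$$

By (6.2) and the orthogonality of the $H_j$,

$$\iiint\frac{e^2}{R_kf}\,du\,ds\,d\varphi\le\frac1c\sum_{j\ge1}\frac{\|M_j\|^2}{j!\,\sigma^{2j}}=O(\rho^2)\|Rh\|^2. \tag{6.4}$$

Let $\gamma_h$ be the probability measure on directions whose density is proportional to $\int(Rh)^2ds/Rf_0(0,\varphi)$. Combining (6.3) and (6.4) by Minkowski's inequality,

$$\frac{I^{R_k}_f(h)}{I^R_f(h)}=\int G\,d\gamma_h+o(1), \tag{6.5}$$

uniformly in $f$ and $h$.

It remains to show that $\gamma_h$ can concentrate at any direction $\omega_0$, for each fixed $\rho$. Take $f=f_0$ and $h(x)=\chi(x)\cos(L\,\omega_0\cdot x)$, where $\chi$ is smooth, small, nonzero and supported in the disc of radius $\rho$. By the projection theorem, the integral of $(Rh)^2$ over a set of directions is proportional to the integral of $|\hat h(\xi)|^2/|\xi|$ over the corresponding double cone. As $L\to\infty$, the total is of exact order $L^{-1}$. The part outside any double cone about $\omega_0$ decreases faster than every power of $L$. So the infimum and supremum of $\int G\,d\gamma_h$ are $\min G$ and $\max G$, and (6.5) completes the proof. □

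6.2. *The trade-off with efficiency.* Suppose the time-of-flight scanner records a fraction $\zeta$ of the counts recorded by the conventional one. Theorems 3.1 and 6.1 give the following conclusions for all sufficiently small $\rho$, at every dose. If $\zeta\min G>1$, the time-of-flight scanner dominates. If $\zeta\max G<1$, the conventional scanner dominates. If $\zeta\min G<1<\zeta\max G$, each has strictly smaller minimax risk for some subclass and target.

At the centre of a uniform disc of diameter $d$, the function $G$ is constant, and $G\sim d/(2\sqrt\pi\,\sigma)$ as $\sigma/d\to0$. This is the variance ratio of Tomitani (1981). It is therefore the limiting rate of exchange, in both directions, for all squared error problems concerning a small central feature. For a disc of diameter 20 cm, timing errors with full width at half maximum 6 cm and 3 cm give $G\approx2.2$ and $G\approx4.4$.

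Some restriction on the size of the feature is essential. At the uniform image, take $h$ to be a linear function with mean zero on $B$. Its squared singular value is $\frac12$, so direct observation carries just twice the information of the conventional scanner in this direction. Time of flight carries no more than direct observation. Hence $\kappa(R_k,R)\le2$ on any convex class containing the uniform image and such a perturbation of it, however precise the timing.

**7. Other loss functions.** The information inequality also controls losses that are convex pixel by pixel, at the cost of a factor of 2. In this section $(B,\mu)$ may be any probability space, including a single point.

THEOREM 7.1. *Suppose that $\mathcal F$ is convex and* (3.1) *holds. Let $S(x)$, $x\in B$, be a jointly measurable family of real statistics of $(Q,m)$. There is a jointly measurable family $\tilde S(x)$ of statistics of $(P,n)$ such that*

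$$E_f\int\ell(x,\tilde S(x))\,d\mu\le2E_f\int\ell(x,S(x))\,d\mu \tag{7.1}$$

*for every $f\in\mathcal F$ with $E_f\int|S|\,d\mu<\infty$, and every measurable $\ell:B\times\mathbf R\to[0,\infty)$ that is convex in its second argument.*

PROOF. Apply Proposition 2.1 on the product of the sample space and $B$, for the images just specified. Let $\mathcal L_f$ consist of those $\ell$ for which the right side of (7.1) is finite, and let $c(f,\ell)$ be that right side. The de la Vallée Poussin criterion supplies $\ell_f$.

To verify (2.5), fix a full list and positive weights. It suffices to argue for each $x$ separately, and we suppress $x$. Let $\ell_i'$ be the right derivative of $\ell_i$. In either experiment, with data densities $p_i$, put

$$A_+(v)=\sum w_i\max\{\ell_i'(v),0\}\,p_i,\qquad A_-(v)=\sum w_i\max\{-\ell_i'(v),0\}\,p_i.$$

Since each $\ell_i$ is convex and bounded below,

$$\sum w_ip_i\{\ell_i(s)-\inf\ell_i\}=\int_{-\infty}^sA_+\,dv+\int_s^\infty A_-\,dv\ge\int\min(A_+,A_-)\,dv.$$

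The function $A_+-A_-$ is nondecreasing, so equality holds at $s=\inf\{v:A_+(v)\ge A_-(v)\}$. This value is jointly measurable in $x$ and the data. Because the list is full, it is finite wherever $\sum p_i>0$. The Bayes risk is therefore

$$\sum w_i\inf\ell_i+\int\Big\{\int\min(A_+,A_-)\Big\}dv, \tag{7.2}$$

the inner integral being over the sample space.

Now

$$\frac{A_+A_-}{A_++A_-}\le\min(A_+,A_-)\le\frac{2A_+A_-}{A_++A_-}.$$

For fixed $v$, the integral of the left side over the sample space is a squared error Bayes risk. The target is the indicator that $\ell_i'(v)>0$, and the unnormalized prior weights are $w_i|\ell_i'(v)|$. By Proposition 4.2, this risk is no larger for $(P,n)$ than for $(Q,m)$. Hence (7.2) for $(P,n)$ is at most twice (7.2) for $(Q,m)$. Integrating over $x$ gives (2.5). □

A single $\tilde S$ serves for all the losses. In particular, for every $1\le p<\infty$, the risk $\{E_f\|\tilde S-f\|_p^p\}^{1/p}$ is at most $2^{1/p}$ times that of $S$. If $S$ is a test, then $\tilde S$ takes values in $[0,1]$, as is seen by letting $\ell$ be the distance from that interval. Its error probabilities of both kinds are at most twice those of $S$, at every image.

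The factor 2 cannot be replaced by 1. At a small dose $n$, two distinct intensities can be distinguished with average error $\frac12-cn^{1/2}$ from white noise, but only $\frac12-O(n)$ from counts.

**8. Concluding remarks.** Theorem 3.2 is in essence a statement about sets of intensities. It therefore applies also when the intensity depends nonlinearly on the unknown, as it does when attenuation must be estimated. The white noise model must then have the same nonlinear mean. The lower bound on the intensity is needed only for transferring lower bounds on risk.

Our results concern the existence of estimators and say nothing about the cost of computing them. Even (5.2) is an oscillatory integral of high dimension, and it would be useful to know when it can be approximated efficiently.

Section 5.3 shows that no comparison like (7.1) holds for all decision problems. We do not know whether minimax risks in an arbitrary norm can be compared up to constant factors, nor the best constant in (7.1). Finally, Theorem 6.1 is planar and local. When $G$ varies with position and direction, the gain for estimating a whole image may be expected to depend on the class of images, and we have not calculated it.

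## APPENDIX

PROOF OF PROPOSITION 2.1. We use Dunford's theorem, in the form that a bounded, uniformly integrable set of Hilbert-valued functions is relatively weakly compact in $L^1$ [Diestel and Uhl (1977), Section IV.2]. Each map $S\mapsto E_f\ell(S)$ is convex and, by Fatou's lemma, lower semicontinuous on $L^1$. It is therefore weakly lower semicontinuous.

Take a full list of length $k$. Let $\mathcal K$ be the set of vectors $a\in\mathbf R^k$ for which some $S$ has $E_{f_i}\ell_i(S)\le a_i$ for all $i$. This set is convex, and it is nonempty by (2.5). It is also closed. Indeed, a sequence of statistics with bounded risks is uniformly integrable under $\sum\Pr_{f_i}$, so it has a weak limit point, to which lower semicontinuity applies.

Suppose that the vector with entries $c_i=c(f_i,\ell_i)$ is not in $\mathcal K$. Then there are weights with $\sum w_ic_i<\inf_{\mathcal K}\sum w_ia_i$. They are nonnegative, because $\mathcal K$ is stable under increasing any coordinate. Since $a_i\ge0$ on $\mathcal K$, the strict inequality survives a small increase of every weight. This contradicts (2.5). Thus any finite number of the required inequalities can be satisfied together.

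For each $f$, let $\mathcal C_f$ be the set of $S\in L^1(\Pr_f;H)$ with $E_f\ell_f(S)\le c(f,\ell_f)$. It is nonempty and weakly compact. On the compact product $\prod\mathcal C_f$, with elements $(S_f)$, impose the conditions

$$E_f\ell(S_f)\le c(f,\ell),\qquad S_f=S_{f'}\ \text{ almost everywhere for }\ {\Pr}_f\wedge{\Pr}_{f'}.$$

Each defines a closed set, and we have shown that any finite number are compatible. Hence some $(S_f)$ satisfies them all.

Let $p_f$ be the densities of the family. There is a sequence $f_j$ such that the union of the sets $\{p_{f_j}>0\}$ carries every $\Pr_f$ [Halmos and Savage (1949)]. Define $S=S_{f_j}$ at each point where $j$ is the first index with $p_{f_j}>0$, and $S=0$ elsewhere. Then $S=S_f$ almost surely under each $\Pr_f$. □

PROOF OF PROPOSITION 2.2. (a) The upper bound follows by adding noise. For the lower bound, let $\mathcal F$ be star-shaped about $f^0$. The problem for the subclass $f^0+c^{-1/2}(\mathcal F-f^0)$ at dose $cn$ is the problem for $\mathcal F$ at dose $n$, with the loss divided by $c$.

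(b) Given $n$ observations, draw an independent integer from the distribution of $N$ conditioned on $N\le n$. Apply an estimator for the Poisson experiment to that many observations. Its risk is at most the Poisson risk divided by $\Pr(N\le n)$. Conversely, given the Poisson data, apply a fixed sample estimator to $n$ randomly chosen points if $N\ge n$, and otherwise report a fixed element of $T(\mathcal F)$. In both cases, averaging over the randomization does not increase the risk. □
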